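# A SHORT CONVERGENCE PROOF FOR HORIZONTAL MIXED DECOMPOSITION WITH BOUNDED PRICES

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. Problem formulation
3. Solution strategy
4. Reformulation of the relaxed problems
5. Convergence of the bounds
6. Economic interpretation
7. Conclusion

References

Appendix A. Proof of theorem 2

Appendix B. A run in which the bounds stay apart

## Abstract

Horizontal mixed decomposition treats a feasible block-angular linear program with bounded divisional sets by pricing some common resources and allocating the others. Meijboom (1985) proved that its upper and lower bounds converge to the optimal value if the generated prices and the multipliers of the allocations both remain bounded. We derive this theorem from one linear programming identity and one application of the pigeonhole principle. No saddle points, optimal value functions or convergent subsequences are needed.

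The proof uses only the bound on the prices. A symmetric argument uses only the bound on the multipliers, and an example shows that the two assumptions cannot both be dropped.

## 1. Introduction

The common constraints of a block-angular LP problem can be handled by prices, by allocations or, as in Obel (1978), by both at once. Meijboom (1985) gave an algorithm of the last kind, with one master problem for the prices and one for the allocations. Parallel primal and dual masters occur already in Kronsjö (1968). Meijboom's main result, the theorem of his Appendix C, states that the gap between the two master values decreases to zero if the prices and the allocation multipliers are bounded.

His proof, whose idea he attributes to J.P. Boly and C.P.M. van Hoesel, follows the cutting plane argument of Cheney and Goldstein (1959) and Kelley (1960). The masters are shown to be relaxations of a saddle point problem, and the errors of their cuts are estimated along a convergent subsequence of prices and allocations. Related methods for games are analysed by Lemaréchal, Nemirovskii and Nesterov (1995) and Adam et al. (2021). Cox (2020) decomposes LP problems through a saddle point problem in which both groups of multipliers are confined to bounded sets.

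The present proof rests on the fact that an allocation cut has no error at any iterate with the same tight constraints, so that only the prices have to be compared. We keep from the cutting plane argument the idea that nearly repeated iterates force a small gap. Counting patterns of tight constraints is in the spirit of the finiteness proofs of Dantzig and Wolfe (1960) and Benders (1962). Our contribution is the comparison of three iterations which joins these two ideas.

We recall the problem (section 2) and the algorithm (section 3). The proof consists of an identity for the cuts (section 4) and the three-iteration argument (section 5), which is then read in planning terms (section 6).

## 2. Problem formulation

Consider the problem

$$
\begin{aligned}
\text{Maximize } \quad & cx := c_1x_1+\dots+c_nx_n\\
\text{s.t.}\quad & Ax := A_1x_1+\dots+A_nx_n\le a &&(*)\\
& B_1x_1+\dots+B_nx_n\le b &&(**)\\
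& x_j\in X_j:=\{x_j\mid D_jx_j\le d_j,\ x_j\ge0\},\quad j=1,\dots,n.
\end{aligned}
\tag{2.1}
$$

As in Meijboom (1985), we assume throughout that (2.1) is feasible and that $X:=X_1\times\dots\times X_n$ is bounded. The optimal value is denoted by OPT.

For prices $\pi$ of the resources $(*)$ and allocations $y=(y_1,\dots,y_n)$ of the resources $(**)$, put

$$
L(x,\pi):=cx+\pi(a-Ax),\qquad
s(x,y):=\big(y_j-B_jx_j,\ \ d_j-D_jx_j,\ \ x_j\big)_{j=1}^n .
$$

Thus $s(x,y)$ lists the slacks of all constraints faced by the divisions. The set of feasible allocations is

$$
Y:=\Big\{y\ \Big|\ \sum_{j=1}^n y_j\le b,\ \ s(x,y)\ge0\text{ for some }x\Big\}.
$$

The only result that we quote is the LP duality theorem: if an LP problem has an optimal solution, then so has its dual, and the two values agree. For a problem "maximize $g(x)$ s.t. $h(x)\ge0$", with $g$ and $h$ affine and with optimal solution $\hat x$, the optimal dual solutions are the row vectors $\mu$ such that

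$$
\mu\ge0,\qquad g(x)+\mu h(x)\text{ does not depend on }x,\qquad \mu h(\hat x)=0.
\tag{2.2}
$$

## 3. Solution strategy

Meijboom's algorithm starts from any $\pi^1\ge0$ and $y^1\in Y$. Iteration $r=1,2,\dots$ has two steps.

**Step 1.** Solve

$$
\text{Maximize } L(x,\pi^r)\quad\text{s.t.}\quad s(x,y^r)\ge0,
\tag{3.1}
$$

which splits into $n$ divisional problems. Let $x^r$ and $\mu^r$ be any optimal primal and dual solutions. Let $u^r=(u_1^r,\dots,u_n^r)$ be the part of $\mu^r$ that belongs to the constraints $B_jx_j\le y_j^r$, and define the cut

$$
U_r(y):=L(x^r,\pi^r)+u^r(y-y^r).
$$

**Step 2.** Solve the two relaxed problems

$$
\begin{aligned}
(\mathrm P_r)\qquad &\text{Max } w\quad\text{s.t.}\quad w\le U_k(y),\quad k=1,\dots,r,\quad y\in Y,\\
(\mathrm D_r)\qquad &\text{Min } v\quad\text{s.t.}\quad v\ge L(x^k,\pi),\quad k=1,\dots,r,\quad \pi\ge0.
\end{aligned}
$$

Let $(w_r,y^{r+1})$ and $(v_r,\pi^{r+1})$ be any optimal solutions.

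These are problems (4.6) and (4.7) of Meijboom (1985): his $f^k$ is $L(x^k,\pi^k)$, and his $f^k+(\pi-\pi^k)\Delta_a^k$ is $L(x^k,\pi)$.

In practice one stops when $w_r-v_r$ falls below a tolerance. Like the original theorem, our statements concern an infinite *run*, in which this test is omitted and the relaxed problems have optimal solutions, so that all iterates are defined.

## 4. Reformulation of the relaxed problems

The cuts of $(\mathrm P_r)$ can be written as

$$
U_k(y)=L(x,\pi^k)+\mu^k s(x,y)\qquad\text{for all }x\text{ and }y.
\tag{4.1}
$$

This is the familiar objective row of an optimal simplex tableau. To check it, note that the right-hand side is affine in $(x,y)$ and that its coefficient of $y$ is $u^k$. By (2.2), its coefficient of $x$ is zero and its value at $(x^k,y^k)$ is $L(x^k,\pi^k)$.

Let $x^*$ solve (2.1) and put $y_j^*:=B_jx_j^*$. Then $y^*\in Y$, and (4.1) gives $U_k(y^*)\ge L(x^*,\pi^k)\ge\mathrm{OPT}$ for every $k$. Hence $w_r\ge\mathrm{OPT}$.

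For $(\mathrm D_r)$ we pass to the LP dual, as Meijboom does in his section 6:

$$
v_r=\max\big\{cx\ \big|\ x\in\operatorname{conv}\{x^1,\dots,x^r\},\ Ax\le a\big\}.
\tag{4.2}
$$

Every $x^k$ lies in $X$ and satisfies $(**)$. So a maximizer in (4.2) is feasible for (2.1), and $v_r\le\mathrm{OPT}$.

Since constraints are only added to the relaxed problems, we have

$$
v_r\le v_{r+1}\le\mathrm{OPT}\le w_{r+1}\le w_r .
\tag{4.3}
$$

## 5. Convergence of the bounds

**Theorem 1:**

In every run in which the sequence $(\pi^r)$ is bounded, $w_r-v_r\downarrow0$. Consequently $v_r\uparrow\mathrm{OPT}$ and $w_r\downarrow\mathrm{OPT}$.

**Proof:**

Fix $\delta>0$. Label iteration $r$ by the positions of the zeros in $s(x^r,y^r)$, together with the integer vector $\lfloor\pi^r/\delta\rfloor$. There are finitely many labels, so three iterations $i<k<l$ have the same label.

By (2.2), $\mu^i$ is supported on the zeros of $s(x^i,y^i)$. These are also zeros of $s(x^k,y^k)$, so (4.1) gives $U_i(y^k)=L(x^k,\pi^i)$. Constraint $i$ of $(\mathrm P_{k-1})$ and constraint $k$ of $(\mathrm D_{l-1})$ therefore yield

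$$
w_{l-1}\le w_{k-1}\le L(x^k,\pi^i),\qquad v_{l-1}\ge L(x^k,\pi^l).
$$

Subtracting, we find

$$
w_{l-1}-v_{l-1}\le(\pi^i-\pi^l)(a-Ax^k)\le\delta\,\max_{x\in X}\|a-Ax\|_1 .
\tag{5.1}
$$

As $\delta$ is arbitrary, the theorem follows from (4.3). ∎

Meijboom's theorem is theorem 1 with the additional assumption that $(u^r)$ is bounded. That assumption is also sufficient on its own.

**Theorem 2:**

The conclusions of theorem 1 hold in every run in which $(u^r)$ is bounded, whether or not the prices are.

**Proof:** see Appendix A.

If neither sequence is bounded, convergence may fail (Appendix B).

Meijboom also considers a variant in which a feasible solution $\tilde x$ of (2.1) is known with $A\tilde x<a$ in every component, and the constraint $v\ge L(\tilde x,\pi)$ is added to each $(\mathrm D_r)$. Our proof covers it, the only change being that $\tilde x$ joins the convex hull in (4.2). As he observes, the prices are then bounded, because $\pi^{r+1}\ge0$ and

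$$
\pi^{r+1}(a-A\tilde x)\le v_r-c\tilde x\le \mathrm{OPT}-c\tilde x .
$$

So this variant converges without any boundedness assumption on the iterates.

## 6. Economic interpretation

Regard an iteration as a planning session, and call the tight constraints of a plan its bottlenecks. The marginal values reported in session $i$ predict exactly what any plan with the same bottlenecks is worth at the prices $\pi^i$.

When these bottlenecks return in session $k$, the plan $x^k$ is therefore worth at least the current upper bound at the old prices $\pi^i$. At later prices $\pi^l$ it is worth at most the lower bound $v_{l-1}$, since the central unit knew the plan when it set them. The gap is thus at most the change in the worth of a single plan between two price vectors. Bounded prices must eventually make such a change small.

## 7. Conclusion

The original proof establishes (4.3) through a saddle point theorem, a reformulation in terms of divisional optimal value functions, an interchange of minimum and maximum, and two families of tangential approximations. It then bounds $Y$, extracts a convergent subsequence of prices and allocations, and estimates two error terms.

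Here the preparation consists of (4.1) and (4.2). The closing argument is about as long as the original one, but it reuses (4.1) and has the single error term (5.1). The proof of theorem 1 consequently needs no estimate of the allocations or of their multipliers, and one of the two original assumptions disappears.

## Appendix A. Proof of theorem 2

The set $Y$ is bounded, since each $y\in Y$ satisfies

$$
B_jx_j\le y_j\le b-\sum_{p\ne j}B_px_p,\qquad j=1,\dots,n,
$$

for some $x\in X$. Fix $\delta>0$, and label iteration $r$ by the positions of the zeros in $s(x^r,y^r)$ together with $\lfloor y^r/\delta\rfloor$. Again three iterations $i<k<l$ share a label.

Then $\mu^ks(x^i,y^i)=0$, so $L(x^i,\pi^k)=U_k(y^i)$ by (4.1). Constraint $k$ of $(\mathrm P_{l-1})$ and constraint $i$ of $(\mathrm D_{k-1})$ give

$$
w_{l-1}\le U_k(y^l),\qquad v_{l-1}\ge v_{k-1}\ge U_k(y^i).
$$

Hence

$$
w_{l-1}-v_{l-1}\le u^k(y^l-y^i)\le\delta\,\sup_r\|u^r\|_1 ,
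$$

and (4.3) completes the proof. ∎

## Appendix B. A run in which the bounds stay apart

Take two divisions with $X_1=X_2=T:=\{z\in\mathbb R^2\mid z\ge0,\ z_1+z_2\le1\}$, and let $c_1=(2,2)$, $c_2=0$. The constraints $(*)$ are $x_1\le0$. The constraints $(**)$ are $x_1-x_2\le0$ and $-x_1+x_2\le0$. Thus $\mathrm{OPT}=0$.

The feasible allocations are $y_1=(z,-z)$, $y_2=(-z,z)$ with $z\in T$, and they force $x_1=x_2=z$. We identify both the allocation and the plan with $z$, so that

$$
L(z,\pi)=(2-\pi_1)z_1+(2-\pi_2)z_2 .
$$

In step 1, let $u_1^k$ consist of the positive and the negative part of $(2,2)-\pi^k$, and let all other multipliers be zero. This choice satisfies (2.2) and gives $U_k(z)=L(z,\pi^k)$.

Start from $z^1=0$ and $\pi^1=(0,1)$, so that $U_1(z)=2z_1+z_2$. For $r\ge2$ put $z^r=(\sigma_r,1-\sigma_r)$ and $\pi^r=(t_r,0)$, where

$$
\sigma_2=1,\qquad t_2=0,\qquad \sigma_{r+1}=\frac1{1+t_r},\qquad t_{r+1}=\frac2{\sigma_r}.
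$$

By induction, $\sigma_r\in(0,1]$ is nonincreasing and $t_r\ge0$ is nondecreasing. We verify that these iterates form a run.

The first constraint of $(\mathrm D_r)$ reads $v\ge0$. For $2\le k\le r$ we have $L(z^k,\pi^{r+1})=2-t_{r+1}\sigma_k\le0$. So $\pi^{r+1}$ is optimal and $v_r=0$.

Problem $(\mathrm P_1)$ is solved by $z^2=(1,0)$, with $w_1=2$. For $r\ge2$ write $\sigma=\sigma_{r+1}$. Then $U_1(z^{r+1})=1+\sigma$, and for $2\le k\le r$

$$
U_k(z^{r+1})=2-t_k\sigma\ge2-t_r\sigma=1+\sigma .
$$

No $z\in T$ does better, because

$$
(1-\sigma)U_1(z)+\sigma U_r(z)=(1+\sigma)(z_1+z_2)\le1+\sigma .
$$

So $z^{r+1}$ is optimal and $w_r=1+\sigma_{r+1}$. Therefore $w_r-v_r>1$ for every $r$.
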